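# The Price of Recursion in Nonparametric Estimation for Fractionally Integrated Time Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive kernel estimators usually match the rates of batch estimators while storing only a few numbers. We show that long-range dependence can destroy this equivalence, even when the target is a single number. The data form a fractionally integrated series of order $0<d<1/2$. The innovations are i.i.d. with mean zero, an exponential moment, and a density of Hölder smoothness $1/2<s\le2$. We estimate this density at a point. The batch rate is $n^{-s/(2s+1)}$. Among all recursions with $A\log n$ bits of memory, $A$ being any sufficiently large constant, the minimax rate is $n^{-s/(2s+3)+o(1)}$, whatever the value of $d$. We also find the memory at which the gap closes. Above $\log^3n/\{3\pi^2(2s+1)^3\}$ nats, to first order, a recursive kernel estimator attains the batch rate and obeys the central limit theorem and the law of the iterated logarithm. With any fixed fraction less, every recursion loses a power of $n$.**

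***Index Terms*—Decoupling; innovation density; law of the iterated logarithm; long-range dependence; memory constraints; minimax rate; recursive estimation.**

## I. INTRODUCTION

A recursive estimator reads each observation once, updates a short summary, and discards the observation. The case for such estimators rests on the finding that this economy costs little accuracy. Recursive kernel density estimators go back to Wolverton and Wagner [24] and Deheuvels [6]. Hall and Patil [11] showed that for independent data they lose only a constant factor, and Masry [17] treated weakly dependent data.

Huang, Chen and Wu [14] extended the theory to causal processes, allowing long-range dependence when the bandwidths are small enough. They proved central limit theorems and laws of the iterated logarithm (LIL) for estimators of the marginal density and of the regression function that store $\mathcal O(1)$ numbers. Their analysis is built on the one-step predictive density. They also propose recursive residuals and name forecasting as an application. This raises the question whether bounded memory remains harmless under long-range dependence when the predictive law itself is to be learned.

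We answer this question for the fractionally integrated process, the main long-range dependent example of [14]. Its predictive density is a translate of the innovation density $f$, and we estimate $f(x_0)$. Under the moment and smoothness conditions of Section II, the answer is negative. When $f$ has a Lipschitz derivative, for instance, the batch rate is $n^{-2/5}$, but the best rate with a bounded number of registers is $n^{-2/7+o(1)}$ (Theorem 1). The loss occurs for every $d\in(0,1/2)$, even when $d$ is known. A polynomial loss persists until the memory reaches a threshold of order $\log^3n$, whose constant we determine (Theorem 2). At that threshold the limit theorems of [14] can be recovered with $d$ unknown (Theorem 3).

The main work lies in the lower bounds, since an estimator of $f(x_0)$ is under no obligation to forecast well. It may compute a sparse, data-dependent set of residuals, or compute residuals modulo a small number, or accumulate very weak information about all of them. We first bound the information it gains by the fine structure of the conditional law of the optimal forecast given its state. For Theorem 1 we control this structure with the decoupling theorem of Bourgain, Demeter and Guth [4]. For Theorem 2 we prove that, below the threshold, the forecast can be located accurately at only a polynomially small fraction of times.

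Batch estimation of an innovation density from residuals is classical; see Robinson [20]. Memory lower bounds in statistics mostly concern independent data; see the survey [2], and also Shamir [21], Braverman et al. [5] and Wu et al. [25]. Quan and Lin [19] determine the memory needed to estimate an entire regression curve. In our problem the answer itself fits in $\mathcal O(\log n)$ bits, and the obstruction comes from dependence. Lee et al. [15] give limit theory for particular online estimators under long-range dependence. The closest work on the cost of long memory is by Song [22], who uses exponential sums and Hankel spectra to count the state variables that certain classes of sequence models need for forecasting; see also Feng and Meng [7] on recursive prediction. We know of no earlier minimax rate over all memory-limited estimators for long-range dependent data.

Section II specifies the model and the class of recursions. Section III states the minimax results, and Section IV constructs the estimators. All proofs are in the appendix.

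Logarithms are natural, and $\varphi$ is the standard normal density. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$, and $\Rightarrow$ for convergence in distribution. For a random variable, $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. The positive constants $c,C$ may change from line to line.

## II. THE MODEL AND RECURSIVE ESTIMATES

### A. Fractionally Integrated Series

Let $(1-z)^{-d}=\sum_ja_jz^j$ and $(1-z)^d=\sum_j\pi_jz^j$. We observe the stationary process (Hosking [13])

$$X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}, \tag{1}$$

where the $\varepsilon_t$ are i.i.d. with density $f$. The order $d$ belongs to a compact interval $\mathcal D\subset(0,1/2)$, which may be a single point. The optimal forecast of $X_t$ is $\mu_t=X_t-\varepsilon_t$, and the predictive density is $f(\cdot-\mu_t)$.

Throughout, $x_0\in\mathbf R$, $1/2<s\le2$ and $C_0\ge10$ are fixed. Let $\mathcal H$ be the class of densities with mean zero, $\int e^{|x|}f(x)dx\le C_0$, and Hölder norm of order $s$ at most $C_0$. This norm is $\sup f+[f]_s$ if $s\le1$ and $\sup f+\sup|f'|+[f']_{s-1}$ if $s>1$, where $[\cdot]_a$ is the Hölder seminorm of exponent $a$.

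The next proposition describes how the past acts on the future.

PROPOSITION 1. *Fix a time $\tau$. Put $z=(\varepsilon_{\tau-i})_{i\ge0}$ and $Y_k=\sum_{j=0}^{k-1}\pi_jX_{\tau+k-j}$, $k\ge1$. Then*

$$Y_k=\varepsilon_{\tau+k}+(Hz)_k,\qquad H_{ki}=\frac{\alpha_k\beta_i}{k+i}, \tag{2}$$

*where*

$$\alpha_k=\frac{\Gamma(k-d)}{\Gamma(1-d)\Gamma(k)}\asymp k^{-d},\qquad \beta_i=\frac{\Gamma(i+1+d)}{\Gamma(d)\Gamma(i+1)}\asymp(1+i)^d.$$

*The matrix $H$ is bounded on $\ell^2$, and its $i$th column has norm $\mathcal O((1+i)^{-1/2})$.*

We call $\tau$ the *cut*. The vectors $(Y_1,\ldots,Y_k)$ and $(X_{\tau+1},\ldots,X_{\tau+k})$ determine each other. Hence

$$\mu_{\tau+k}=(Hz)_k+\text{a function of }Y. \tag{3}$$

### B. Recursive Estimators

A *recursion with memory $m$* has a fixed initial state $S_0$ and updates

$$S_t=\Phi_t(S_{t-1},X_t),$$

where each $S_t$ takes at most $e^m$ values. Thus $m$ is measured in nats. The estimate is a function of $S_n$. The maps $\Phi_t$ are arbitrary measurable functions. They and the final estimate may depend on $n$ and on random numbers independent of the data.

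Some limit on precision is necessary, since one real number can encode the whole sample. By a *register* we mean a number of size at most $n^C$, stored to accuracy $n^{-C}$. The estimators of [14] at a given point use a bounded number of registers, so their memory is $\mathcal O(\log n)$.

Let $r_n(m)$ be the infimum of those $r$ for which some recursion with memory $m$ gives an estimate $\hat f$ with

$$\sup_{f\in\mathcal H,\ d\in\mathcal D}\mathbb P(|\hat f-f(x_0)|>r)\le1/4.$$

We write $r_n(\infty)$ for the same quantity over all batch estimators.

EXAMPLE 1. *(Autoregressive Processes). If (1) is replaced by a known stationary autoregression of order $p$, then $p$ registers deliver all innovations after time $p$ with negligible error. Memory $\mathcal O(\log n)$ therefore gives the rate $n^{-s/(2s+1)}$ of independent sampling.*

## III. MINIMAX RATES

### A. A Bounded Number of Registers

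THEOREM 1. *There is a constant $A_0$ such that, for every fixed $A\ge A_0$,*

$$r_n(A\log n)=n^{-s/(2s+3)+o(1)}.$$

The exponent has a simple explanation. To resolve $f$ at scale $b$ one wants residuals accurate to $b$. By (2), such a residual involves about $b^{-2}$ past observations, so one register can produce one residual in every $b^{-2}$ steps. A kernel estimator built from these $nb^2$ residuals has variance of order $(nb^3)^{-1}$ and bias of order $b^s$. Theorem 1 says that no other use of the registers improves the resulting exponent.

### B. The Memory Needed for the Batch Rate

Define

$$m_n^*=\frac{\log^3n}{3\pi^2(2s+1)^3}.$$

THEOREM 2. *Let $0<\eta<1$.*

*(i) We have $r_n((1+\eta)m_n^*)\asymp r_n(\infty)\asymp n^{-s/(2s+1)}$.*

*(ii) There is $c>0$ such that $r_n((1-\eta)m_n^*)\ge n^{c-s/(2s+1)}$ for all large $n$.*

REMARK 1. *The lower bounds hold when $d$ is known and $f$ is known to be one of two given densities. The upper bounds do not require knowledge of $d$. Neither the exponents nor $m_n^*$ depend on $d$. The threshold is an asymptotic one, and lower-order terms dominate it at ordinary sample sizes. We do not determine the exact exponent for memory between the ranges of Theorem 1 and Theorem 2(i).* ♢

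## IV. RECURSIVE KERNEL ESTIMATION FROM RESIDUALS

### A. Computing the Residuals

If $U$ has the Beta$(1-d',d')$ distribution, a comparison of power series gives

$$(1-z)^{d'}=\mathbb E\frac{1-z}{1-Uz}=1-\sum_{j\ge1}z^j\,\mathbb E[(1-U)U^{j-1}]. \tag{4}$$

With $d'=d$, this exhibits $\mu_t$ as a mixture of exponentially weighted averages; compare Granger [8].

Given $T$, replace $U$ by $U_T=\min(U,1-1/T)$. Keep the atom at $1-1/T$. On each dyadic range of $1-u$, replace the rest of the law by its Gauss quadrature with $\lceil C\log n\rceil$ nodes, where $C$ is large. Call the resulting discrete measure $\omega$, and put

$$\tilde\mu_t=\sum_{j=1}^{t-1}w_jX_{t-j},\qquad w_j=\int(1-u)u^{j-1}\omega(du). \tag{5}$$

PROPOSITION 2. *Let $n^c\le T\le n^{1-c}$ for some $c>0$, and let $q=\lceil T\log^2n\rceil$. Use (5) with $d'=\hat d$, a random variable with values in a fixed set of $\mathcal O(n)$ points of $\mathcal D$. The following hold on $\{|\hat d-d|\le T^{-1/2}\}$, apart from an event of probability $\mathcal O(1/n)$, uniformly in $f$ and $d$.*

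*(i) For all $q<t\le n$ and all arithmetic progressions $\mathcal P\subset(q,n]$,*

$$|\tilde\mu_t-\mu_t|\le CT^{-1/2}\log^2n,\qquad\Big|\sum_{t\in\mathcal P}(\tilde\mu_t-\mu_t)\Big|\le C|\mathcal P|^{1/2}\log n.$$

*The same is true if the sum in (5) is restricted to $j<q$.*

*(ii) Given $\hat d$, a randomized recursion with memory $(1+o(1))\log^3T/(24\pi^2)$ produces numbers $\hat\mu_t=\hat\mu_t(S_{t-1})$ such that, for all $t\le n$,*

$$|\hat\mu_t-\tilde\mu_t|\le T^{-1/2},\qquad\Big|\sum_{i\le t}(\hat\mu_i-\tilde\mu_i)\Big|\le\sqrt n.$$

The construction combines known devices: approximation by exponential sums [3], convolution on geometrically growing time scales [16], and rounding in the principal axes of a Gramian [18].

We estimate $d$ from the differences $X_t-X_{t-1}$. Their lag-one autocorrelation is $(d-1)/(2-d)$, and their moving average coefficients are absolutely summable. Sample covariances based on $\asymp n$ differences therefore have variance $\mathcal O(1/n)$. Solving for $d$, rounding to a multiple of $1/n$ and projecting on $\mathcal D$ gives an estimate that needs a bounded number of registers. By Chebyshev's inequality,

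$$\mathbb P(|\hat d-d|>T^{-1/2})\le CT/n. \tag{6}$$

### B. Asymptotic Normality and a Law of the Iterated Logarithm

Let $K$ be a bounded symmetric density with compact support. Put $\kappa=\int K^2$ and $b_t=t^{-1/(2s+1)}$. On each epoch $(n,2n]$, $n=2^k$, restart the recursion of Proposition 2(ii) with $T=\lceil b_n^{-2}\log^6n\rceil$ and with $\hat d$ computed from the preceding epoch. Let $\sum'$ denote a sum that omits the first $q$ times of each epoch. For all large $n$ define

$$\tilde f_n=\frac1{B_n}{\sum_{t\le n}}'K\Big(\frac{x_0-X_t+\hat\mu_t}{b_t}\Big),\qquad B_n={\sum_{t\le n}}'b_t.$$

This is the recursive density estimator of [14], applied to the residuals $X_t-\hat\mu_t$. Let $\bar f_n=B_n^{-1}\sum'_{t\le n}\mathbb EK((x_0-\varepsilon_t)/b_t)$ be the mean it would have if the innovations were observed.

THEOREM 3. *Let $f\in\mathcal H$ and $d\in\mathcal D$. The estimator $\tilde f_n$ uses memory $(1+o(1))m_n^*$ up to time $n$, and $\bar f_n-f(x_0)=\mathcal O(n^{-s/(2s+1)})$. If $f(x_0)>0$, then*

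$$\sqrt{B_n}(\tilde f_n-\bar f_n)\Rightarrow N(0,\kappa f(x_0)),$$

*and, for either sign, almost surely*

$$\limsup_{n\to\infty}\pm\frac{\sqrt{B_n}(\tilde f_n-\bar f_n)}{\sqrt{\log\log B_n}}=\sqrt{2\kappa f(x_0)}.$$

No relation between the bandwidth and $d$ is required. By Theorem 2(ii), the memory cannot be reduced by a constant factor without losing the uniform rate.

## APPENDIX

*Proof of Proposition 1.* The coefficient of $\varepsilon_{\tau+k-l}$ in $Y_k$ is $\sum_{j<k}\pi_ja_{l-j}$, where $a_j=0$ for $j<0$. For $l<k$ it equals $\mathbf 1_{l=0}$. For $l\ge k$ it equals

$$-\frac{k\pi_k\,(l-k+1)a_{l-k+1}}{d\,l}.$$

This follows by induction on $k$ from $(k+1)\pi_{k+1}=(k-d)\pi_k$ and $(j+1)a_{j+1}=(j+d)a_j$. Taking $l=k+i$ gives (2). Since $d<1/2$, we have

$$\sum_iH_{ki}(1+i)^{-1/2}\le Ck^{-1/2},\qquad\sum_kH_{ki}k^{-1/2}\le C(1+i)^{-1/2},$$

so $H$ is bounded by Schur's test. Likewise $\sum_kH_{ki}^2\le C/(1+i)$. ♢

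For the lower bounds fix $d\in\mathcal D$, an integer $\ell\ge8$, and a smooth function $\Psi$ supported in $[-1,1]$ with $\Psi^{(\ell)}(0)=1$. For small $b$ put

$$\delta=c_1b^s,\quad\Delta(x)=\delta\Psi^{(\ell)}\Big(\frac{x-x_0}b\Big),\quad g=\varphi+\Delta,\quad\zeta=\Delta/\varphi.$$

If $c_1$ is small, then $\varphi,g\in\mathcal H$. The function $\zeta$ is supported in an interval of length $2b$. Integration by parts gives the second of the bounds

$$\sup|\zeta|\le C\delta,\qquad|\hat\zeta(\xi)|\le C\delta b^{\ell+1}(1+|\xi|)^\ell, \tag{7}$$

where $\hat\zeta$ is the Fourier transform.

Let $\mathrm{TV}_n$ be the total variation distance between the laws of $S_n$ under $\mathbb P_\varphi$ and $\mathbb P_g$. If $\mathrm{TV}_n\le1/3$ for all deterministic recursions with memory $m$, then $r_n(m)\ge\delta/2$. Indeed, a more accurate estimator would distinguish $\varphi$ from $g$ with both error probabilities at most $1/4$. Randomized recursions are covered by conditioning on their random numbers.

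Put $\sigma=1/(2\|H\|)$ and $Z_t=\varepsilon_t+\sigma e_t$, where the $e_t$ are i.i.d. standard normal and independent of the data. Let $\nu_t$ be the conditional law of $\mu_t$ given $S_{t-1}$ and $Z_{<t}=(Z_{t-1},Z_{t-2},\ldots)$, under $\mathbb P_g$.

LEMMA 1. *For every deterministic recursion, including $S_t=(X_1,\ldots,X_t)$,*

$$\mathrm{TV}_n^2\le Cnb^\ell+C\sum_{t=1}^n\mathbb E_g\int(\zeta*\nu_t)^2.$$

*Proof of Lemma 1.* Let $\mathbb Q_t$ be the law under which $\varepsilon_i$ has density $g$ for $i\le t$ and density $\varphi$ for $i>t$. The state $S_n$ has the same law under $\mathbb Q_n$ and $\mathbb P_g$.

We first compare $\mathbb Q_0$ with $\mathbb P_\varphi$. Use the cut $0$, so that $(Y_1,\ldots,Y_n)$ is $Hz$ plus standard normal noise. Change the density of one $z_i$ from $\varphi$ to $g$, and integrate by parts $\ell$ times in $z_i$. The derivatives fall on the normal density, in the direction of the $i$th column of $H$. So the law of $Y$ changes by at most $Cb^\ell(1+i)^{-\ell/2}$ in total variation. The contribution to $Hz$ of the coordinates $i>i_0$ tends to zero in $\mathcal L^2$ as $i_0\to\infty$, under both laws. Summing over $i$, we find that the laws of $(X_1,\ldots,X_n)$ under $\mathbb Q_0$ and $\mathbb P_\varphi$ are within $Cb^\ell$.

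Let $\mathrm{KL}$ denote Kullback–Leibler divergence and put

$$J(p,q)=\min_r\{\mathrm{KL}(p\|r)+\mathrm{KL}(q\|r)\}.$$

The minimum is attained at $r=(p+q)/2$. Put $V_t=(S_{t-1},X_t,\ldots,X_n)$, and let $J_t$ be the value of $J$ for the laws of $V_{t+1}$ under $\mathbb Q_0$ and $\mathbb Q_t$. Then $J_0=0$.

Let $p,q,q'$ be the densities of $V_t$ under $\mathbb Q_0,\mathbb Q_{t-1},\mathbb Q_t$, and let $r=(p+q)/2$. Since $V_{t+1}$ is a function of $V_t$,

$$J_t\le\mathrm{KL}(p\|r)+\mathrm{KL}(q'\|r)=J_{t-1}+\mathrm{KL}(q'\|q)+\int(q'-q)G, \tag{8}$$

where $G=\log(q/r)$.

Use the cut $t-1$ and write $V_t$ as $(y,w)$, where $y=Y_1=\mu_t+\varepsilon_t$ and $w=(S_{t-1},Y_2,\ldots,Y_{n-t+1})$. By (2), $\varepsilon_t$ is independent of $(\mu_t,w)$. For fixed $w$, both $q$ and $r$ therefore have the form $\varphi(y)\int e^{yu}\rho(du)$ for a positive measure $\rho$. It follows that $\partial_y^\ell G$ is the difference of the $\ell$th conditional cumulants of $\mu_t$ given $V_t$, taken under $\mathbb Q_{t-1}$ and under $(\mathbb Q_0+\mathbb Q_{t-1})/2$. Each cumulant is bounded by a constant times the corresponding conditional absolute moment. As $q\le2r$, we get $\int q|\partial_y^\ell G|\le C$. Integrating by parts and using $|\Psi((x-x_0)/b)|\le C\varphi(x)$, we obtain

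$$\Big|\int(q'-q)G\Big|=\Big|\mathbb E_{\mathbb Q_{t-1}}\int\Delta(x)G(\mu_t+x,w)dx\Big|\le Cb^\ell. \tag{9}$$

Next, bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives

$$\mathrm{KL}(q'\|q)\le\mathbb E_{\mathbb Q_{t-1}}\big[\mathbb E_{\mathbb Q_{t-1}}(\zeta(\varepsilon_t)\mid V_t)^2\big].$$

Keep only the first $n-t+1$ rows of $H$. Under $\mathbb Q_{t-1}$ we can realize $(\varepsilon_t,\ldots,\varepsilon_n)$ as $\sigma He_{<t}+e'$, where $e'$ is an independent centered normal vector with covariance $I-\sigma^2HH^\top$. Then $Y=HZ_{<t}+e'$, so $V_t$ is a function of $(S_{t-1},Z_{<t},e')$. The conditional mean of $\zeta(\varepsilon_t)$ given this triple is $(\zeta*\nu_t)(Y_1)$. Given $(S_{t-1},Z_{<t})$, the variable $Y_1$ is normal with variance at least $3/4$, so its density is at most one. By Jensen's inequality,

$$\mathrm{KL}(q'\|q)\le\mathbb E_g\int(\zeta*\nu_t)^2. \tag{10}$$

Insert (9) and (10) in (8), sum over $t$, and apply Pinsker's inequality. ♢

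We estimate the sum in Lemma 1 on blocks of length $T\le b^{-2}$. Extend the recursion so that it is idle outside $1,\ldots,n$, and relabel a given block as $I=\{1,\ldots,T\}$. Let $\mathbb P_*$ be the law under which the innovations have density $\varphi$ in the window $[-2T,T]$ and density $g$ elsewhere. The second moment of $d\mathbb P_g/d\mathbb P_*$ is at most $\exp(CTb^{2s+1})$, which tends to one because $s>1/2$. Thus, for small $b$ and any $W\ge0$,

$$\mathbb E_gW\le(2\mathbb E_*W^2)^{1/2}. \tag{11}$$

Under $\mathbb P_*$, condition on all $Z_t$ and on the innovations outside the window. We arrive at the following setting, in which $\nu_t$ is a function of $S_{t-1}$ alone.

**(G).** The innovations in $[-2T,T]$ are independent and normal, with arbitrary means and common variance $v^2=\sigma^2/(1+\sigma^2)$. The other innovations are constants.

Two facts about (G) will be used. Let $\tau\in[-T,T]$ be a cut.

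*Freezing.* To freeze the recursion at $\tau$ is to overwrite $S_\tau$ by a fixed value. The result is again a recursion with memory $m$. The actual run coincides with one of at most $e^m$ frozen runs. So the mean of a nonnegative functional is at most $e^m$ times its largest mean over the frozen recursions. After freezing, all later states are functions of $Y=(Y_1,\ldots,Y_{T-\tau})$.

*Hidden noise.* By (2), the random coordinates of $z$ are normal given $Y$, with covariance $v^2(I+\bar H^\top\bar H)^{-1}$ for a submatrix $\bar H$ of $H$. This covariance is at least $v_0^2I$, where $v_0^2=v^2/(1+\|H\|^2)$. Hence, for any orthonormal vectors $h_l$ supported on $0\le i\le T$, we may write

$$z=z'+v_0\sum_l\chi_lh_l, \tag{12}$$

where the $\chi_l$ are i.i.d. standard normal and independent of $(Y,z')$.

We also need the decoupling theorem of [4], in the form given in [9, Theorem 1.2 and Lemma 3.6]. Let $\gamma:[0,1]\to\mathbf R^r$ satisfy $\|\gamma\|_{\mathcal C^{r+1}}\le C_1$ and $|\det(\gamma',\ldots,\gamma^{(r)})|\ge1/C_1$. Split $[0,1]$ into $N$ equal intervals $J$, where $N$ is a power of two. Suppose that $F_J$ has Fourier support within distance $C_1N^{-r}$ of $\gamma(J)$. Then, for $R=r(r+1)$ and every $\epsilon>0$,

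$$\Big\|\sum_JF_J\Big\|_{L^R(\mathbf R^r)}\le C_{r,\epsilon,C_1}N^\epsilon\Big(\sum_J\|F_J\|_{L^R(\mathbf R^r)}^2\Big)^{1/2}. \tag{13}$$

LEMMA 2. *For all $A,\theta>0$ there are an integer $D$ and a constant $C$ with the following property. Assume (G) with $T=N^D$, where $N$ is a power of two. Let $m\le A\log T$ and $|\xi|\ge T^{1/2+2\theta}$. For complex weights $c_t=c_t(S_{t-1})$ and $J\subset I$, put*

$$W_J=\frac{|\sum_{t\in J}c_te^{\mathrm i\xi\mu_t}|}{(\sum_{t\in J}|c_t|^2)^{1/2}},$$

*with $0/0=0$. Then $\|W_I\|_4\le CT^\theta$.*

*Proof of Lemma 2.* Let $r\ge2$, $R=r(r+1)$ and $D=\lceil r/\theta\rceil$, so that $N^r\le T^\theta$. We may assume that $N$ is large. Let $\mathcal M_j$ be the supremum of $\mathbb EW_J^R$ over recursions with memory $m$, over weights, and over intervals $J\subset I$ of length $N^j$. Then $\mathcal M_j\ge1$, and $\mathcal M_1\le N^{R/2}$ by the Cauchy–Schwarz inequality. We shall prove

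$$\mathcal M_j\le Ce^mN^2\mathcal M_{j-1},\qquad2\le j\le D. \tag{14}$$

This gives $\|W_I\|_R\le CT^{AD/R+2/R+1/(2D)}$. The exponent is less than $\theta$ for large $r$, which proves the lemma.

Let $M=N^j$ and $J=(\tau+M,\tau+2M]$, and freeze the recursion at $\tau$. Choose $r+1$ intervals of integers in $[M/2,M]$ whose lengths and mutual distances are at least $cM$. Let $h_0,\ldots,h_r$ be their indicator vectors, normalized in $\ell^2$. By (2), $(Hh_l)_k=M^{-1/2}\gamma_l(k/M)$, where

$$\gamma_l(x)=\frac{M^d\,\Gamma(Mx-d)}{\Gamma(Mx)}\int\frac{\rho_l(dy)}{x+y},\qquad1\le x\le2.$$

Here the $\rho_l$ are positive measures of mass $\asymp1$, supported on intervals in $[1/2,1]$ at mutual distance at least $c$.

By Stirling's formula, the factor before the integral tends to $x^{-d}$ uniformly on a complex neighborhood of $[1,2]$. So the derivatives of $\gamma_l$ are bounded uniformly in $M$. The Wronskian of $\gamma_0,\ldots,\gamma_r$ is the $(r+1)$th power of that factor times

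$$\int\det\big[(-1)^aa!\,(x+y_l)^{-a-1}\big]_{a,l=0}^r\prod_l\rho_l(dy_l).$$

By Vandermonde's formula the integrand has constant sign and is bounded away from zero. Expand the Wronskian along its first row. We see that $[1,2]$ splits into a bounded number of dyadic arcs, on each of which some $r$ coordinates of $\gamma=(\gamma_0,\ldots,\gamma_r)$ form a curve to which (13) applies.

Use (3) and (12), and condition on $(Y,z')$. The weights are then fixed, and the sum in the numerator of $W_J$ becomes

$$F(\chi)=\sum_{M<k\le2M}c_k'\exp\{\mathrm i\Lambda\gamma(k/M)\cdot\chi\},\qquad|c_k'|=|c_{\tau+k}|.$$

Here $|\Lambda|=v_0|\xi|M^{-1/2}\ge v_0T^\theta N^r$. Let $F_{J'}$ be the partial sums over the $N$ equal subintervals $J'$ of $J$.

Treat each arc separately, conditioning on the coordinate of $\chi$ that is not used on it. Let $\phi$ be the $R$th root of the standard normal density on $\mathbf R^r$. Truncate its Fourier transform smoothly to the ball of radius $T^\theta$. The resulting function $\tilde\phi$ satisfies $\|\phi-\tilde\phi\|_{L^R}\le C/T$. After dilation by $\Lambda$, the functions $F_{J'}\tilde\phi$ satisfy the support condition in (13). Exchanging $\phi$ and $\tilde\phi$ in any partial sum costs at most $C$ times the $\ell^2$ norm of its coefficients, since the sum has at most $T$ terms.

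Apply (13) with $\epsilon=1/R$, and divide by the denominator of $W_J$. The squared denominators of the $W_{J'}$ add up to that of $W_J$. Bounding the resulting weighted average by a maximum, and the maximum by a sum, we get

$$\mathbb E_\chi W_J^R\le CN\Big(1+\sum_{J'}\mathbb E_\chi W_{J'}^R\Big).$$

The right side has mean at most $CN^2\mathcal M_{j-1}$, because a frozen recursion has memory $m$. Summing over the frozen states gives (14). ♢

LEMMA 3. *For every $\eta\in(0,1)$ there are $c\in(0,1/2)$ and an integer $Q$ with the following property. Assume (G) with $T=Q^D$ large, put $L=\log T$, and let $m\le(1-\eta)L^3/(24\pi^2)$. For any guesses $p_t=p_t(S_{t-1})$, the set*

$$\mathcal T=\{t\in I:|\mu_t-p_t|\le T^{-1/2}\}$$

*satisfies $\mathbb P(|\mathcal T|\ge T^{1-c})\le1/T$.*

*Proof of Lemma 3.* We choose a small $\theta$, then a large $Q$, then a small $c<\theta/4$, and finally let $T\to\infty$. Constants multiplying $\theta$ are absolute.

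*Step 1: A small ball bound.* For lags $\mathbf k=(k_1,\ldots,k_N)$, let $H_{\mathbf k}$ be the submatrix of $H$ with these rows and with columns $0\le i\le T$. Put $V(\mathbf k)=\det(H_{\mathbf k}H_{\mathbf k}^\top)^{1/2}$.

Freeze at $\tau\in I$ and condition on $Y$. The guesses are then fixed. By (3) and (12), the vector $(\mu_{\tau+k_j})_j$ has density at most $C^N/V(\mathbf k)$ when $V(\mathbf k)>0$. Hence, for the original recursion,

$$\mathbb E\big[T^{N/2}V(\mathbf k)\mathbf 1\{\tau+\mathbf k\subset\mathcal T\}\big]\le e^mC^N. \tag{15}$$

*Step 2: The structure of a large set.* We use local entropy averages, in the manner of [12]. Fix a set $\mathcal T\subset I$ with $|\mathcal T|\ge T^{1-c}$, and let $x$ be uniform on it. Divide $I$ into $Q$-adic cells. Call a cell *balanced* if each of its $Q$ children carries a share between $1/(2Q)$ and $2/Q$ of its mass; singletons count as balanced. Let $n(x)$ be the number of unbalanced cells containing $x$. An unbalanced split has entropy at most $\log Q-c_Q$, for some $c_Q>0$. The chain rule for entropy therefore gives $\mathbb En(x)\le C_QcD$.

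Say that $x$ is *regular in* a cell $E\ni x$ if, for every $j$, at most half of the first $j$ cells on the path from $E$ down to $x$ are unbalanced. The levels at which $x$ is irregular can be covered, starting from the top, by disjoint runs of levels in each of which more than half are unbalanced. So there are at most $2n(x)$ such levels.

Call $E$ *good* if $|\mathcal T\cap E|\ge T^{-2c}|E|$ and at least half of the points of $\mathcal T\cap E$ are regular in $E$. At each level, the cells failing the first condition have total mass at most $T^{-c}$. Hence the expected number of cells that contain $x$ and are not good is at most $4\mathbb En(x)+(D+1)T^{-c}$.

For a good cell $E$, let $\lambda_E$ be uniform on the points of $\mathcal T\cap E$ that are regular in $E$. A descendant $j$ levels below $E$ has $\lambda_E$-mass at most $2(2/Q)^{j/2}$. Consequently

$$\max_t\lambda_E\{t\}\le\frac{2T^{2c}}{|E|},\qquad\sup_y\int\log^+\frac{|E|}{\max(|t-y|,1)}\,\lambda_E(dt)\le C\log Q. \tag{16}$$

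Call a level *usable* for $x$ if three conditions hold: the cell of that level containing $x$ is balanced, all its children are good, and at least $Q^{1-\theta}$ of them lie to the right of the child containing $x$. A balanced cell sends at least $1/(2Q)$ of its mass to each child, and at most $4Q^{-\theta}$ of it to the children excluded by the third condition. So the expected number of unusable levels is at most

$$\mathbb En(x)+2Q\{4\mathbb En(x)+(D+1)T^{-c}\}+4Q^{-\theta}D\le\theta D.$$

Fix $\tau\in\mathcal T$ with at most $\theta D$ unusable levels. At each usable level whose children have length at least $T^\theta$, select the children lying between $Q^\theta+1$ and $Q^{1-\theta}$ places to the right of the one containing $\tau$.

If a selected cell is $E=\tau+\{k,\ldots,k+|E|-1\}$, put $\tilde E=[\log k,\log(k+|E|))$. The intervals $\tilde E$ are disjoint, have length at most $w=Q^{-\theta}$, and cover all but $C\theta L$ of $[0,L]$. The selected family is determined by $\tau$ and a set of levels, so there are at most $T^2$ possible families.

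*Step 3: Many tuples with a large determinant.* Put $\rho(u)=(L-u)/(2\pi^2)$ on $[0,L]$. From each selected cell draw $\lfloor|\tilde E|\inf_{\tilde E}\rho\rfloor$ independent points with law $\lambda_E$. Let $k_1,\ldots,k_N$ be their lags from $\tau$, and put $u_j=\log k_j$. Note that $N\le L^2$. Define

$$\mathcal I=\sum_{j\ne l}\mathbb E\log\frac{k_j+k_l}{\max(|k_j-k_l|,1)}.$$

The logarithm is at most $G(u_j-u_l)$, where $G(u)=\log\coth(|u|/2)$ and $\int_{\mathbf R}G=\pi^2/2$.

Fix $u_j=u$. The cells with $\tilde E$ at distance at least $2w$ from $u$ contribute at most

$$\int_{[0,L]\cap\{|y-u|\ge2w\}}\rho(y)G(|y-u|-w)\,dy\le\frac{\pi^2}2\rho(u)+C.$$

The other cells hold at most $6wL$ points. For such a cell $k_j+k_l\le CQ|E|$, so by (16) each of its points contributes at most $C\log Q$. Since $w\log Q\le\theta$ for large $Q$,

$$\mathcal I\le\frac{\pi^2}2\sum_j\mathbb E\rho(u_j)+C\theta L^3. \tag{17}$$

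Let $\mathbf i$ be an independent copy of $\mathbf k$. Cauchy's determinant formula gives

$$|\det(H_{k_ji_l})|=\prod_j\alpha_{k_j}\beta_{i_j}\cdot\frac{\prod_{j<l}|k_j-k_l||i_j-i_l|}{\prod_{j,l}(k_j+i_l)}.$$

Here $i_j\asymp k_j$, and hence $\alpha_{k_j}\beta_{i_j}\asymp1$. For $j\ne l$, the pairs $(k_j,i_l)$ and $(k_j,k_l)$ have the same law.

By (16), a tie within $\mathbf k$ has probability at most $2N^2T^{-\theta/2}$. Condition both $\mathbf k$ and $\mathbf i$ to have no ties. With differences truncated below at one, all the sums of logarithms above are bounded by a power of $L$, so this conditioning changes their means by $o(1)$. We obtain

$$\mathbb E\log|\det(H_{k_ji_l})|\ge-\sum_j\mathbb Eu_j-\mathcal I-o(L^3). \tag{18}$$

Let $\Omega$ be the product of the $N$ sets $E-\tau$ from which the lags were drawn. Then $\log|\Omega|=\sum_j\mathbb Eu_j+o(L^3)$. By (16), the atoms of the law of $\mathbf k$ are at most $e^{\theta L^3}/|\Omega|$. The Cauchy–Binet formula therefore yields

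$$V(\mathbf k)^2\ge\frac1{N!}\sum_{\mathbf i\in\Omega}\det(H_{k_ji_l})^2\ge|\Omega|\,e^{-2\theta L^3}\,\mathbb E_{\mathbf i}\det(H_{k_ji_l})^2.$$

Define

$$\Xi=\frac{T^{N/2}}{|\Omega|}\sum_{\mathbf k\in\Omega}V(\mathbf k)\mathbf 1\{\tau+\mathbf k\subset\mathcal T\}.$$

The same bound on the atoms gives $\Xi\ge e^{-\theta L^3}T^{N/2}\mathbb EV(\mathbf k)$. By Jensen's inequality, (17) and (18),

$$\begin{aligned}\log\Xi&\ge\sum_j\mathbb E\Big[\frac{L-u_j}2-\frac{\pi^2}2\rho(u_j)\Big]-C\theta L^3=\frac{\pi^2}2\sum_j\mathbb E\rho(u_j)-C\theta L^3\\&\ge\frac{\pi^2}2\int_0^L\rho^2-C\theta L^3=\Big(\frac1{24\pi^2}-C\theta\Big)L^3.\end{aligned}$$

*Step 4: Conclusion.* Now let $\mathcal T$ be the random set in the lemma. If $|\mathcal T|\ge T^{1-c}$, the last bound holds for one of at most $T^2$ families. For each fixed family, $\tau$, $N$ and $\Omega$ are nonrandom, and (15) gives $\mathbb E\Xi\le e^{m+CL^2}$. Markov's inequality and a union bound complete the proof when $\theta$ is small compared with $\eta$. ♢

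*Proof of Proposition 2.* By the exponential moment, any linear form $\sum_ic_i\varepsilon_i$ satisfies

$$\Big|\sum_ic_i\varepsilon_i\Big|\le C\Big(\sum_ic_i^2\Big)^{1/2}\log n \tag{19}$$

with probability $1-\mathcal O(n^{-10})$. We use (19) for $\mathcal O(n^5)$ forms, covering all possible values $d'$ of $\hat d$ with $|d'-d|\le T^{-1/2}$. We may therefore treat $d'$ as fixed. Note that $T^{|d'-d|}\le C$.

(i) For $|z|=1$ and $0\le u<1$ we have $|1-uz|\ge\max(1-u,|1-z|/2)$. Thus $u\mapsto(1-z)/(1-uz)$ is analytic and bounded near each dyadic range, on a neighborhood of width comparable to the length of the range. So the quadrature changes the transfer function $\Pi(z)=\mathbb E[(1-z)/(1-U_Tz)]$ by at most $n^{-3}$. Also $\sum_{j\ge q}w_j\le Ce^{-\log^2n}$. By (19), both effects are negligible.

It remains to study the stationary error obtained by applying the filter $e(z)=1-(1-z)^{-d}\Pi(z)$ to the innovations. Put $\lambda=|1-z|$. If $\lambda\le1/T$, then

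$$|\Pi(z)|\le\lambda\mathbb E(1-U_T)^{-1}\le C\lambda T^{1-d'},$$

so $|e(z)|\le C$. If $\lambda>1/T$, then (4) and $\mathbb P(U\ne U_T)\le CT^{-d'}$ give $|\Pi(z)-(1-z)^{d'}|\le CT^{-1-d'}/\lambda$. Hence

$$|e(z)|\le C(T\lambda)^{-1}+C|d'-d|\log T.$$

So $e$ is bounded on the circle, and its $L^2$ norm is at most $CT^{-1/2}\log n$. A single error thus has standard deviation at most $CT^{-1/2}\log n$, and a sum over $\mathcal P$ has standard deviation at most $C|\mathcal P|^{1/2}$. Now apply (19).

(ii) Put $L=\log T$ and $Q=\lceil e^{\sqrt L}\rceil$. Divide the atoms $u_\nu$ of $\omega$ into bands $M\le1/(1-u_\nu)<QM$, where $M=1,Q,Q^2,\ldots$ and $M\le T$. There are $\mathcal O(\sqrt L)$ bands, each with $p=\mathcal O(L^{3/2})$ atoms.

Fix a band, and put $\Lambda=\mathrm{diag}(u_\nu)$ and $h_\nu=[\omega\{u_\nu\}(1-u_\nu)]^{1/2}$. The contribution of the band to $\tilde\mu_{t+1}$ is $h^\top y_t$, where

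$$y_t=\Lambda y_{t-1}+hX_t,\qquad y_0=0.$$

*The Gramian.* The positive definite matrix $G=\sum_{i\ge0}\Lambda^ihh^\top\Lambda^i$ has entries $h_\nu h_{\nu'}/(1-u_\nu u_{\nu'})$. These have the form $c_\nu c_{\nu'}/(t_\nu+t_{\nu'})$, where $t_\nu=(1-u_\nu)/(1+u_\nu)\in[1/(2QM),1/M]$. By [1, Theorem 2.1 and Corollary 3.2], a matrix of this form with $t_\nu\in[a,a']$ has singular values $\sigma_0\ge\sigma_1\ge\cdots$ satisfying $\sigma_j\le4\sigma_0\exp\{-\pi^2j/\log(4a'/a)\}$. The trace of $G$ is at most the $\omega$-mass of the band. Hence $\sigma_0\le1$ and

$$\sigma_j\le CM^{-d'}\exp\{-\pi^2j/\log(8Q)\}. \tag{20}$$

Put $|y|_G=(y^\top Gy)^{1/2}$. Since $\Lambda G\Lambda=G-hh^\top$, the matrix $\Lambda$ is a contraction in this norm. Taking determinants in the same identity gives $h^\top G^{-1}h=1-\prod_\nu u_\nu^2\le2p/M$. Therefore

$$|h^\top y|\le(2p/M)^{1/2}|y|_G. \tag{21}$$

Use coordinates in an orthonormal eigenbasis of $G$. The $j$th coordinate of $y_t$ is a linear form in the $X_i$ whose coefficients have squared $\ell^2$ norm at most $\sigma_j$. Lags beyond $M'=\lceil QM\log^2n\rceil$ contribute less than any power of $n$. The covariance matrix of $M'$ consecutive observations has norm at most $C(M')^{2d}$. By (19), for all $t\le n$,

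$$|y_{t,j}|\le Q\sqrt{\sigma_j}\,M^{d'}+n^{-1}. \tag{22}$$

*The recursion.* We update the stored vector $\hat y$ only at multiples of $M$. In between, if $M>1$, we keep $C\log n$ registers holding the moments $\sum_i((i-t_0)/M)^lX_i$ of the observations since the last update time $t_0$. As $|M\log u_\nu|\le2$, Taylor's formula shows that these moments determine the contribution of those observations to $y_t$ within $n^{-10}$, which is negligible. The output at any time is computed from $\hat y$ and the moments.

At an update, round the $j$th coordinate at random, without bias, to one of the two adjacent multiples of

$$\Delta_j=\min(n,\Delta_*/\sqrt{\sigma_j}),\qquad\Delta_*=Q^{-3}(M/T)^{1/2}.$$

*Accuracy.* A rounding error has $G$-norm at most $\sqrt p\,\Delta_*$ and Euclidean norm at most $\sqrt p\,n$. Errors older than $M'$ steps are negligible, and there are at most $2Q\log^2n$ others. So the accumulated error has $G$-norm at most $Q^2\Delta_*$ and Euclidean norm at most $Q^2n$. In particular, its $j$th coordinate is at most $Q^2\Delta_j$ in absolute value. By (21), the output errors of all bands add up to at most $T^{-1/2}$.

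Given the data, a partial sum of the output errors of one band is a sum of at most $n/M$ martingale differences, one for each rounding. Since $\sum_i(h^\top\Lambda^iy)^2=|y|_G^2$, the Cauchy–Schwarz inequality bounds each of them by $2(M'p)^{1/2}\Delta_*$. Azuma's inequality bounds the partial sum by $\sqrt n/Q$, with probability $1-\mathcal O(n^{-10})$. Summing over the bands gives the second inequality in (ii).

*Memory.* By (20), (22) and the bound on the accumulated error, the logarithm of the number of values needed for the $j$th coordinate is at most

$$\Big[\frac12\log\frac TM-\frac{\pi^2j}{\log(8Q)}\Big]^++C\sqrt L.$$

If a stored number leaves its range, the recursion enters a failure state with output zero. Summing over $j<p$ and adding the moment registers, we find that the band needs memory at most

$$\frac{\log(8Q)}{8\pi^2}\log^2\frac TM+\mathcal O(L^2).$$

The sum over the bands is $\int_0^Lv^2dv/(8\pi^2)+\mathcal O(L^{5/2})=(1+o(1))L^3/(24\pi^2)$. ♢

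*Proof of Theorem 3.* The running kernel sum can be stored to accuracy $t^{-2}$ at time $t$, with bounded total error. The memory bound then follows from Proposition 2(ii), since $\log T\sim2\log n/(2s+1)$. The usual bias calculation gives $|\bar f_n-f(x_0)|\le CB_n^{-1}\sum_{t\le n}b_t^{1+s}\le Cb_n^s$. Note that $\sqrt{B_n}\asymp nb_n^{1+s}\asymp b_n^{-s}$.

Put $D_t=\hat\mu_t-\mu_t$ and $K_t=K((x_0-\varepsilon_t+D_t)/b_t)$. Let $\mathcal F_t$ be generated by the innovations up to time $t$ and all the random numbers. Then $D_t$ is $\mathcal F_{t-1}$-measurable. By (6) and Proposition 2, with probability $1-\mathcal O(n^{-c})$ the retained times of the epoch $(n,2n]$ satisfy $|D_t|\le Cb_t/\log n$, and the partial sums of $D_t$ over them are $\mathcal O(\sqrt n\log n)$. By the Borel–Cantelli lemma, this holds almost surely for all but finitely many epochs.

For $|D_t|\le b_t$ we have

$$\begin{aligned}&\mathbb E(K_t|\mathcal F_{t-1})-\mathbb EK\Big(\frac{x_0-\varepsilon_t}{b_t}\Big)\\&\quad=b_t\int K(v)\{f(x_0+D_t-b_tv)-f(x_0-b_tv)\}dv\\&\quad=\mathbf 1_{s>1}f'(x_0)b_tD_t+\mathcal O\big(b_t^{1+s}|D_t/b_t|^{\min(s,1)}\big).\end{aligned} \tag{23}$$

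By summation by parts, the first terms add up to $\mathcal O(b_n\sqrt n\log n)$. The remainders add up to $o(nb_n^{1+s})$. Both sums are $o(\sqrt{B_n})$. Hence, almost surely,

$$B_n(\tilde f_n-\bar f_n)={\sum_{t\le n}}'\{K_t-\mathbb E(K_t|\mathcal F_{t-1})\}+o(\sqrt{B_n}).$$

This martingale has bounded increments, and its conditional variances are $b_t\{\kappa f(x_0)+o(1)\}$ almost surely. The martingale central limit theorem [10, Corollary 3.1] and Stout's LIL [23] give the two assertions. ♢

*Proof of Theorem 1.* For the upper bound take $b=n^{-1/(2s+3)}$ and $T=\lceil b^{-2}\log^6n\rceil$. Compute $\hat d$ from the first half of the sample. Split the second half into blocks of length $q$. In each block, use one register to accumulate the sum (5), restricted to $j<q$, for the last time of the block. Use another register to accumulate the kernel estimator with bandwidth $b$ based on these $N\asymp nb^2/\log^8n$ residuals. The memory is $\mathcal O(\log n)$. By (6), Proposition 2(i) and (23), the error is, uniformly in probability, of order

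$$b^s+(Nb)^{-1/2}+N^{-1/2}\log n=\mathcal O(n^{-s/(2s+3)}\log^4n).$$

For the lower bound fix a small $\theta>0$. Take $\ell\ge1/\theta$ and $b=n^{-1/(2s+3-15\theta)}$. Apply Lemma 2 with $8A$ in place of $A$, and let $T$ be the largest admissible length not exceeding $b^{-2+10\theta}$. Then $T\asymp b^{-2+10\theta}$ and $T^{1/2+2\theta}\le b^{\theta-1}$. Also $T\le n$ and $A\log n\le8A\log T$ for large $n$.

Let $|\xi|\ge b^{\theta-1}$, and let $c_t$ be the complex conjugate of $\hat\nu_t(\xi)=\int e^{\mathrm i\xi u}\nu_t(du)$. On any block $I$,

$$\sum_{t\in I}\mathbb E_g|c_t|^2=\mathbb E_g\sum_{t\in I}c_te^{\mathrm i\xi\mu_t}\le(\mathbb E_gW_I^2)^{1/2}\Big(\sum_{t\in I}\mathbb E_g|c_t|^2\Big)^{1/2}.$$

By (11) and Lemma 2, it follows that $\sum_{t\in I}\mathbb E_g|\hat\nu_t(\xi)|^2\le CT^{2\theta}$.

By (7), $\int|\hat\zeta|^2\le C\delta^2b$, and the part of this integral over $|\xi|<b^{\theta-1}$ is at most $C\delta^2b^3$. Plancherel's identity and Lemma 1 now give

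$$\mathrm{TV}_n^2\le Cnb^\ell+Cn\delta^2b\,(T^{2\theta-1}+b^2)\le o(1)+Cnb^{2s+3-14\theta}\to0.$$

Thus $r_n(A\log n)\ge cn^{-s/(2s+3-15\theta)}$ for large $n$. Since $\theta$ is arbitrary, the theorem follows. ♢

*Proof of Theorem 2.* (i) The bounds in the proof of Theorem 3 are uniform in $f$ and $d$. With probability at least $7/8$, all epochs beyond a fixed one satisfy them, and the earlier epochs contribute $\mathcal O(1)$ to the kernel sum. The martingale has variance at most $CB_n$, whether or not $f(x_0)>0$. Chebyshev's inequality gives $r_n((1+\eta)m_n^*)\le Cn^{-s/(2s+1)}$.

Conversely, take $b=n^{-1/(2s+1)}$. Since $\int(\zeta*\nu_t)^2\le\int\zeta^2$, Lemma 1 applied to the full sample gives $\mathrm{TV}_n^2\le o(1)+Cc_1^2$. Choosing $c_1$ small yields $r_n(\infty)\ge cn^{-s/(2s+1)}$.

(ii) Take $c$ and $Q$ from Lemma 3 with $\eta/2$ in place of $\eta$. Put $b=n^{-1/(2s+1+c')}$, where $0<c'\le c$, and let $T$ be the largest power of $Q$ not exceeding $b^{-2}$. If $c'$ is small enough, then for large $n$

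$$(1-\eta)m_n^*\le(1-\eta/2)\frac{\log^3T}{24\pi^2}.$$

Choose $p_t$ measurably so that $\nu_t([p_t-b,p_t+b])$ is at least half of its supremum over all centers. By (7),

$$\mathbb E_g\int(\zeta*\nu_t)^2\le\int|\zeta|\cdot\mathbb E_g\sup|\zeta*\nu_t|\le C\delta^2b\,\mathbb P_g(|\mu_t-p_t|\le b).$$

Since $b\le T^{-1/2}$, Lemma 3 and (11) show that these probabilities add up, on each block, to at most $T^{1-c}+(2T)^{1/2}\le3T^{1-c}$. Lemma 1 gives

$$\mathrm{TV}_n^2\le Cnb^\ell+Cnb^{2s+1+2c}\to0.$$

Hence $r_n((1-\eta)m_n^*)\ge c_1n^{-s/(2s+1+c')}/2$ for large $n$, which proves (ii). ♢
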